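# On Online Regulation of Large LTI Networks with Unknown Normal Coupling and its Reduction to Linear Periodic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that regulates an unknown unstable system while learning it may incur a transient that is exponential in the dimension. We determine when this can be avoided for networks of $N$ identical, known LTI agents, possibly underactuated and partially observed. The agents interact through an unknown real normal matrix whose spectrum lies in a given compact set of positive capacity that meets the real axis. A single number, the "onset radius," settles the question. If it is below one, a linear periodic controller, run separately by each agent, regulates every such network with constants independent of $N$. If it is above one, every deterministic controller, however centralized and nonlinear, has worst-case overshoot $e^{\Omega(N)}$, and every randomized one has $e^{\Omega(\sqrt N)}$. We compute the radius in closed form for rank-one coupling, provided that the agent is minimal for some value of the coupling. This also characterizes robust stabilizability by linear time-varying feedback under one such uncertain parameter. A second formula covers invertible coupling, with state feedback, a known input matrix, and generically controllable agents.

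## I. Introduction

An unstable plant does not wait for its model to be identified. Talebi, Alemzadeh, Rahimi and Mesbahi [1] therefore asked when a system $x_{t+1}=Ax_t+Bu_t$, with $B$ known and $A$ unknown, can be regulated from the first sample on. Networks with unknown interactions are among their motivations. They call $(A,B)$ *regularizable* if $\widetilde A=\Pi_{\mathcal R(B)^\perp}A$ is Schur stable, and they bound the trajectories of their Data-Guided Regulation (DGR) algorithm for such pairs. Their analysis concerns one algorithm. It leaves open which systems admit any regulator whose transient stays bounded as the system grows.

Some loss is unavoidable. Chen and Hazan [2] proved an exponential lower bound for a fully actuated Gaussian ensemble, and exponential upper bounds appear in [2], [3]. The dependence on dimension has been reduced by learning only the unstable modes [4] and by mirror descent [5]. An exact minimax value is known for a scalar problem [6]. None of these results locates the boundary between bounded and exponential transients.

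We show that, for networks of identical agents, this boundary is given by an older problem: stabilizing one agent, with one uncertain parameter, by linear time-varying feedback. For time-invariant feedback, gain and pole uncertainty were treated by Nevanlinna–Pick interpolation [7], [8]. Periodic feedback can improve the gain margin [9], although time variation does not help against unstructured dynamic uncertainty [10]. We are not aware of a general characterization of what it achieves against a constant parameter.

This work makes four contributions. (1) For normal coupling matrices, we prove that arbitrary centralized adaptive controllers attain, in large networks, exactly the same optimal rate as local linear periodic ones (Theorem 2). (2) We compute this rate for rank-one coupling and generically minimal agents, with arbitrary inputs, outputs, delays and multiplicities (Theorem 4). (3) We also compute it for invertible coupling under state feedback, known $B$, and generic controllability (Theorem 7). (4) We identify the role of regularizability and of the detectability of $(A,B^\intercal)$ noticed in [1] (Corollaries 3 and 8). For other couplings we have the equivalence in (1), but no closed form.

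Several ideas are borrowed. Modal decomposition of networks is standard [11], and products of unstable poles appear in consensus conditions [12]. Green's functions govern Krylov iterations [13], and capacity has been linked to control energy [14]. Our lower bounds adapt the resisting oracle of [15] and the block Krylov reduction of [16]. Interpolating a characteristic polynomial and then conjugating its companion matrix is a device from spectral Nevanlinna–Pick theory [17].

Notation is collected in §II and the problem is posed in §III. The reduction to linear control is proved in §IV, and the rate is computed in §V. Examples and closing remarks follow in §VI and §VII.

## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\rho(\cdot)$ for the spectral radius, and $M^\intercal$ for the transpose. A superscript $T$ is always a power.

Throughout, $\Lambda\subset\mathbb C$ is compact, symmetric under conjugation, and contains a real point. For a polynomial $E$, let $\|E\|_\Lambda=\max_\Lambda|E|$. With $E$ ranging over nonconstant polynomials, put

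$$
\kappa=\inf_{E\ \text{monic}}\|E\|_\Lambda^{1/\deg E},\qquad g(\lambda)=\sup_{\|E\|_\Lambda\le1}\frac{\log|E(\lambda)|}{\deg E}.
$$

These are the logarithmic capacity of $\Lambda$ and its Green's function with pole at infinity [18]. We assume $\kappa>0$. Then $g$ is finite, nonnegative, and zero on $\Lambda$. For $\Lambda=[\alpha,\beta]$ we have $\kappa=(\beta-\alpha)/4$, and $e^{g(0)}=(\sqrt\beta+\sqrt\alpha)/(\sqrt\beta-\sqrt\alpha)$ if $\alpha>0$. If $E$ has degree at most $n$ and $E_n$ is its coefficient of $\lambda^n$, the definitions give

$$
|E(\lambda)|\le\|E\|_\Lambda e^{ng(\lambda)},\qquad |E_n|\le\|E\|_\Lambda\kappa^{-n}.\tag{1}
$$

The same holds for matrix polynomials. The following converse is proved in the Appendix.

**Lemma 1.** *Fix a finite set $Z\subset\mathbb C$, an integer $q\ge1$, and $\epsilon>0$, and let $n$ be large enough. At each $\mu\in Z$, prescribe the first $q$ Taylor coefficients, of modulus at most $e^{ng(\mu)}$. Prescribe also the coefficients of $\lambda^n,\dots,\lambda^{n-q+1}$, of modulus at most $\kappa^{-n}$. Then some polynomial $E$ of degree at most $n$ matches these data and has $\|E\|_\Lambda\le e^{\epsilon n}$. It can be taken real if the data are symmetric under conjugation.*

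We identify a signal $(w_t)$ with the series $\sum_t w_tz^t$, so that $z$ is the unit delay. The order of vanishing at $z=0$, minimized over entries, is denoted by $\operatorname{ord}$. A linear operator has *delay $k$* if it maps each $z^t$ to a series of order at least $t+k$. It is *causal* if it has delay $0$, and *$T$-periodic* if it commutes with $\zeta=z^T$.

The *lift* $\widehat Q(\zeta)$ of a $T$-periodic operator $Q$ is its matrix in the basis $1,z,\dots,z^{T-1}$ [9]. Thus $Q$ has delay $k$ exactly when the $(a,b)$ entry of $\widehat Q$ contains only powers $\zeta^i$ with $iT+a-b\ge k$. A polynomial $f(z)$ has lift $f(\widehat z)$, and the eigenvalues of $\widehat z$ are the $T$th roots of $\zeta$. In particular, $\det(I-p\widehat z)=1-p^T\zeta$.

## III. Problem Setup

Consider $N$ agents, each with $d$ states and $m$ inputs:

$$
\begin{gathered}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=(I_N\otimes C)x_t,\\
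A=I_N\otimes F+\Delta\otimes H,\qquad B=I_N\otimes G+\Delta\otimes J.
\end{gathered}\tag{2}
$$

The real matrices $F,G,H,J,C$ are known. The coupling $\Delta\in\mathbb R^{N\times N}$ is unknown, and we call it *admissible* if it is normal with spectrum in $\Lambda$. For real $\Lambda$ this means an undirected weighted network. The case $J=0$, $C=I$ has a known input matrix and measured state, as in [1]. A *controller* is any causal rule $u_t=\pi_t(y_0,\dots,y_t)$. A randomized controller depends, measurably, on an additional random seed.

**Definition 1.** The family (2) is *regulable from the onset* if there are $M<\infty$ and $r<1$ such that, for every $N$, some controller achieves $\|x_t\|\le Mr^t\|x_0\|$ for all $t$, all $x_0$, and all admissible $\Delta$.

**Example 1.** Let $\Lambda=[\alpha,\beta]$ with $0<\alpha<\beta$, and let

$$
\xi_{t+1}=a\xi_t+\Delta\vartheta_t,\qquad \vartheta_{t+1}=u_t,
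$$

where $\xi_t,\vartheta_t\in\mathbb R^N$ are measured. If $\Delta$ were known, the state could be sent to zero in two steps with gains independent of $N$. The pair is regularizable exactly when $|a|<1$. We will find that it is regulable from the onset exactly when

$$
a^2<\frac{\sqrt\beta+\sqrt\alpha}{\sqrt\beta-\sqrt\alpha}.
$$

*Remark 1.* The obstruction in Example 1 is the loss of controllability at $\Delta=0$, a coupling that the controller knows to be impossible. Conditions on each admissible plant separately do not see it.

To state the general result, consider *local linear* controllers $u_t=\sum_{s\le t}(I_N\otimes K_{t,s})y_s$ with real gains $K_{t,s}$. Let $\Phi_t(\lambda)$ be the map from $x_0$ to $x_t$ when these gains are applied to the single agent

$$
(F_\lambda,G_\lambda,C)=(F+\lambda H,\;G+\lambda J,\;C).
$$

It is a matrix polynomial of degree at most $t$. Let $\gamma_T$ be the infimum of $\|\Phi_T\|_\Lambda$ over all gains. Restarting a controller shows that $\gamma_{S+T}\le\gamma_S\gamma_T$.

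**Definition 2.** The *onset radius* is $\varrho=\inf_{T\ge1}\gamma_T^{1/T}=\lim_{T\to\infty}\gamma_T^{1/T}$.

Thus $\varrho<1$ means that one linear time-varying controller stabilizes the single agent exponentially, uniformly over $\lambda\in\Lambda$.

## IV. Networks Regulable from the Onset

In a network of fixed size, an adaptive controller can do better than $\varrho$ by identifying $\Delta$. The next result shows that this advantage arrives too late in a large network.

**Theorem 2.** *For the family (2), the following hold.*

*(i) For every $r>\varrho$, there are $M$ and a periodic local linear controller such that $\|x_t\|\le Mr^t\|x_0\|$ for all $N$, $t$, $x_0$, and admissible $\Delta$.*

*(ii) Let $T\ge1$ and $N\ge(2d+m)(T+1)$. For every deterministic controller, there are an admissible $\Delta$ and a unit vector $x_0$ such that*

$$
\|x_t\|\ge\frac{\varrho^t}{\sqrt{2d}\,(T+1)},\qquad 1\le t\le T.\tag{3}
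$$

*(iii) Let $T\ge1$ and $N\ge16md^2(T+1)^2$. For every randomized controller, there are an admissible $\Delta$ and a unit vector $x_0$ for which (3) holds with probability at least $1/2$.*

*In particular, the family is regulable from the onset if and only if $\varrho<1$.*

*Proof.* For (i), choose $T$ and gains with $\|\Phi_T\|_\Lambda\le r^T$, and restart the controller every $T$ steps. A unitary diagonalization of $\Delta$ splits the closed loop into single agents with $\lambda\in\Lambda$, which gives the bound.

For (ii) and (iii), we first build a reference network. Choose $\lambda_0,\dots,\lambda_T\in\Lambda$ maximizing $\prod_{i<j}|\lambda_i-\lambda_j|$. By maximality, their Lagrange polynomials are bounded by one on $\Lambda$. Hence, for all gains and $1\le t\le T$,

$$
\sum_{j=0}^T\|\Phi_t(\lambda_j)\|^2\ge\frac{\|\Phi_t\|_\Lambda^2}{T+1}\ge\frac{\varrho^{2t}}{T+1}.\tag{4}
$$

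Put $n=d$ in case (ii) and $n=8md^2(T+1)$ in case (iii). Split $\mathbb R^N$ orthogonally into $T+1$ copies of $\mathbb C^n\cong\mathbb R^{2n}$ and a remainder. Let $\Delta_0$ multiply the $j$th copy by $\lambda_j$ and the remainder by a real point of $\Lambda$. This matrix is admissible.

Arrange the signals as matrices $X_t,U_t,Y_t$ with one row per agent. Let $V$ consist of the first $d$ columns of $I_n$. Take $X_0$ equal to $V/\sqrt{d(T+1)}$ on each copy and zero on the remainder.

The actual network has coupling $O\Delta_0O^\intercal$ and initial state $OX_0$, with $O$ orthogonal. Its signals are $OX_t,OU_t,OY_t$, where $(X_t,U_t,Y_t)$ is a trajectory of the reference network. We define $O$ gradually, on the span $S$ of the reference input and output columns produced so far. A new output column extends $O$ isometrically. A new column of the actual input has the form $Os+u^\perp$, with $s\in S$ and $u^\perp\perp OS$. If $u^\perp\ne0$, we choose a unit vector $f\perp S$ and set $Of=u^\perp/\|u^\perp\|$.

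In case (ii), take $f$ to be the next unused vector of an orthonormal basis of the remainder. At most $mT$ such vectors are needed. Each is orthogonal to all earlier signals, because $\Delta_0$ is scalar on the remainder. At time $T$, complete $O$ arbitrarily. Let $\Pi$ be the orthogonal projection that annihilates the remainder.

In case (iii), let $O$ be Haar distributed. Given its values on $S$, it is a uniformly random isometry from $S^\perp$ onto $(OS)^\perp$. So $f$ may be generated by projecting a fresh standard Gaussian vector onto $S^\perp$ and normalizing. Draw $mT$ such vectors in advance. Let $\Pi$ be the orthogonal projection that annihilates the remainder and, in each copy, the complex span of the components of these vectors.

In both cases $\Pi$ commutes with $\Delta_0$, and $\Pi f\in\Pi S$. By induction, each column of $\Pi U_t$ is a real combination of columns of $\Pi Y_0,\dots,\Pi Y_t$. Therefore $\Pi X_t$ is the trajectory of some local linear controller. Its gains depend on the run, but (4) holds for all gains. Writing $\Pi_j$ for the restriction of $\Pi$ to the $j$th copy, we obtain

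$$
\|x_t\|^2\ge\frac{\sum_j\|\Pi_jV\Phi_t(\lambda_j)^\intercal\|^2}{d(T+1)}\ge\frac{\varrho^{2t}}{d(T+1)^2}\min_j\sigma_{\min}(\Pi_jV)^2.
$$

In case (ii) the minimum is one. In case (iii), for each column $v$ of $V$, the variable $\|(I-\Pi_j)v\|^2$ has the $\mathrm{Beta}(mT,n-mT)$ law. Its mean is at most $1/(8d^2)$ and its variance is at most $1/(8d^2n)$. By Chebyshev's inequality it exceeds $1/(2d)$ with probability at most $2/n$. A union bound over the $d(T+1)$ pairs $(v,j)$ shows that the minimum is at least $1/2$ with probability at least $1/2$. Fubini's theorem then gives a fixed $O$ as claimed.

Finally, if $\varrho\ge1$, then (3) with $t=T\to\infty$ excludes any bound $Mr^t$ with $r<1$. ∎

*Remark 2.* For $r<1$, the closed loop in (i) is linear and uniformly exponentially stable. Its gain from additive process and measurement noise is therefore bounded independently of $N$. The lower bounds use no noise. If $\Lambda$ is the disc $|\lambda|\le L$, von Neumann's inequality extends (i) to every $\Delta$ with $\|\Delta\|\le L$, normal or not.

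Regularizability implies that $(A,B^\intercal)$ is detectable [1, Prop. 2]. This may seem irrelevant when the whole state is measured, but it is forced once the unactuated coordinates are unknown.

**Corollary 3.** *Let $J=0$. Suppose that the state is measured, but that the system matrix is $WAW^\intercal$ for an unknown orthogonal $W$ with $WB=B$. Then Theorem 2 holds with $\varrho$ computed for $C=G^\intercal$, the worst case now including $W$. In particular, regulation from the onset requires $(F_\lambda,G)$ to be stabilizable and $(F_\lambda,G^\intercal)$ to be detectable for all $\lambda\in\Lambda$.*

*Proof.* The controller in (i) uses only $B^\intercal x_t$, which $W$ leaves unchanged. For the lower bounds, let $x_t$ be the reference state and $P=\Pi_{\mathcal R(B)}$. Show the controller the vector

$$
(O\otimes I)Px_t+(I-P)x_t.
$$

It involves $O$ only through $OY_t$, so the preceding proof applies. This vector is the state of the plant with coupling $O\Delta_0O^\intercal$ and $W=P+(O^\intercal\otimes I)(I-P)$. For the last claim, an uncontrollable or unobservable eigenvalue $p$ of the agent makes $p^T$ an eigenvalue of $\Phi_T(\lambda)$. ∎

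## V. Periodic Regulation and the Onset Radius

We now compute $\varrho$. Suppose first that each agent sends one scalar signal $v$ to the network and receives one scalar signal $w$. That is, $[H\;\;J]=h\,[c^\intercal\;\;e^\intercal]\ne0$, and the single agent is

$$
x_{t+1}=Fx_t+Gu_t+hw_t,\qquad v_t=c^\intercal x_t+e^\intercal u_t,\qquad w_t=\lambda v_t.
$$

The relevant open-loop transfer functions are

$$
P_{vw}=zc^\intercal(I-zF)^{-1}h,\quad P_{vu}=e^\intercal+zc^\intercal(I-zF)^{-1}G,\quad P_{yw}=zC(I-zF)^{-1}h.
$$

Let $k=\operatorname{ord}P_{vu}+\operatorname{ord}P_{yw}$ be the delay from $w$ to $v$ through a controller, and put $\nu=\min\{k,\operatorname{ord}P_{vw}\}\ge1$. Set $\eta=c^\intercal F^{\nu-1}h$ if $\nu<k$, and $\eta=0$ otherwise.

**Definition 3.** Each finite-dimensional LTI output feedback gives a closed-loop matrix $A_{\rm cl}(\lambda)$ with $\det(I-zA_{\rm cl}(\lambda))=a(z)-\lambda b(z)$. The *fixed modes* $\mathcal F(\lambda)$ are the reciprocals of the nonzero roots common to all the polynomials $a-\lambda b$, counted with multiplicity. The fixed modes $\mathcal F(\infty)$ are defined in the same way from the polynomials $b$.

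For finite $\lambda$, these are the classical fixed modes [19], namely the nonzero uncontrollable or unobservable eigenvalues of $(F_\lambda,G_\lambda,C)$.

**Theorem 4.** *Let $[H\;\;J]$ have rank one, and let $(F_\lambda,G_\lambda,C)$ be controllable and observable for some $\lambda$. Then $\varrho$ is the infimum of those $r>0$ for which*

*(a) $|p|\le r\,e^{g(\lambda)/\nu}$ for all $\lambda\in\mathbb C$ and $p\in\mathcal F(\lambda)$;*

*(b) $\prod_{p\in\mathcal F(\lambda)}\max\{1,|p|/r\}\le e^{g(\lambda)}$ for all $\lambda\in\mathbb C$;*

*(c) $|\eta|\,\kappa\prod_{p\in\mathcal F(\infty)}\max\{1,|p|/r\}\le r^\nu$.*

Only finitely many $\lambda$ carry fixed modes, so this is a finite list of scalar inequalities. Unlike a Pick matrix condition, it contains no interaction between different values of $\lambda$.

### A. Analysis of Rank-One Coupling

Minimality holds for all but finitely many $\lambda$, hence for a real $\lambda^\circ$. Moving the origin to $\lambda^\circ$ divides the three transfer functions by $1-\lambda^\circ P_{vw}$, and so preserves $k,\nu,\eta$ and the statement. We therefore assume that $(F,G,C)$ is minimal. Then $P_{vu}$ and $P_{yw}$ are nonzero, and $k$ is finite.

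For a finite-dimensional $T$-periodic linear controller, let $\Phi(\lambda)$ be the closed-loop transition matrix over one period, and put $\chi(\lambda,\zeta)=\det(I-\zeta\Phi(\lambda))$. Let $\mathcal T$ be the map from $w$ to $v$ with this controller in place. The next lemma is the Youla parameterization [20] in the form that we need.

**Lemma 5.** *There are real polynomials $t_1,t_2,t_3$, with $\tau=t_2t_3$ of order $k$ and $t_1=P_{vw}+O(z^k)$, such that the following hold.*

*(i) Every such controller gives $\mathcal T=t_1+t_2Qt_3$, where $Q$ is causal and $T$-periodic and $\chi(0,\zeta)\widehat Q(\zeta)$ is polynomial. Moreover,*

$$
\chi(\lambda,\zeta)=\chi(0,\zeta)\det\big(I-\lambda\widehat{\mathcal T}(\zeta)\big).\tag{5}
$$

*(ii) Every real causal $T$-periodic $Q$ whose lift is rational, without poles in $|\zeta|\le1$, arises from a controller for which $\chi(0,\zeta)\ne0$ in that disc.*

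*(iii) The fixed modes are the reciprocals of the nonzero roots of $\gcd(1-\lambda t_1,\tau)$ at finite $\lambda$, and of $\gcd(t_1,\tau)$ at infinity.*

*Proof.* Choose $K_0,L_0$ with $F+GK_0$ and $F+L_0C$ nilpotent. Introduce

$$
\bar x_{t+1}=F\bar x_t+Gu_t-L_0\tilde y_t,\qquad \tilde y=y-C\bar x,\qquad \tilde u=u-K_0\bar x.
$$

By nilpotency, $\tilde y=T_3w$ and $v=t_1w+T_2\tilde u$ for a polynomial $t_1$, a polynomial row $T_2$, and a polynomial column $T_3$. The last two differ from $P_{vu}$ and $P_{yw}$ by factors that equal the identity at $z=0$. Also $t_1-P_{vw}$ passes through both $P_{yw}$ and $P_{vu}$, so its order is at least $k$. Let $t_2$ and $t_3$ be the greatest common divisors of the entries of $T_2$ and $T_3$.

Given a controller, substitute $y=C\bar x+\tilde y$ into it. The resulting map $Q_0$ from $\tilde y$ to $\tilde u$ has the state dynamics of the closed loop at $\lambda=0$. Thus $Q=(T_2/t_2)Q_0(T_3/t_3)$ has the stated properties. Next, write $\widehat{\mathcal T}=\mathsf D+\zeta\mathsf C(I-\zeta\Phi(0))^{-1}\mathsf B$, with $\mathsf D$ strictly lower triangular. Then $\Phi(\lambda)=\Phi(0)+\lambda\mathsf B(I-\lambda\mathsf D)^{-1}\mathsf C$, and (5) is the Schur determinant identity.

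For (ii), Bézout's identity gives polynomial vectors with $T_2\alpha_2=t_2$ and $\alpha_3T_3=t_3$. Set $\tilde u=\alpha_2Q\alpha_3\tilde y$, using a stable realization of $Q$. At $\lambda=0$, the closed loop is a cascade of that realization and nilpotent systems.

For (iii), part (i) with $T=1$ gives $b=at_1+\tau\,(aQ)$, with $aQ$ polynomial. The choices $Q=0$ and $Q=1$ give $(a,b)=(1,t_1)$ and $(1,t_1+\tau)$. The claim follows. ∎

#### 1) Necessity in Theorem 4

Let $r>\varrho$. For all large $T$ there are gains with $\|\Phi_T\|_\Lambda<r^T$. Restart them periodically, so that

$$
\chi=\det(I-\zeta\Phi_T(\lambda))=\sum_{i=0}^d\chi_i(\lambda)\zeta^i.
$$

We may assume that $\chi(0,z_0^T)\ne0$ for every nonzero root $z_0$ of $\tau$. Indeed, this quantity is polynomial in the gains and equals one for the deadbeat controller, so a small perturbation suffices.

The operator $\mathcal T$ has delay $\nu$. In each term of a principal $j\times j$ minor of $\widehat{\mathcal T}$, the row and column indices have equal sums. Hence the minor contains only powers $\zeta^i$ with $iT\ge j\nu$. By (5) and (1),

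$$
\deg\chi_i\le\theta_iT,\qquad |\chi_i(\lambda)|\le\binom di r^{iT}e^{\theta_iTg(\lambda)},\qquad \theta_i:=\min\{i/\nu,1\}.\tag{6}
$$

Write $\gcd(1-\lambda t_1,\tau)=f_2f_3$, where $f_2$ divides $t_2$ and $f_3$ divides $t_3$. Then $I-\lambda\mathcal T=f_2Rf_3$, with $\widehat R$ holomorphic at the points $z_0^T$. Consequently $\prod_{p\in\mathcal F(\lambda)}(1-p^T\zeta)$ divides $\chi(\lambda,\zeta)$. In the same way, $\prod_{p\in\mathcal F(\infty)}(1-p^T\zeta)$ divides the coefficient of $\lambda^T$ in $\chi$, which is

$$
\chi_\infty(\zeta)=\chi(0,\zeta)\det(-\widehat{\mathcal T}).
$$

By (6), $|\chi-1|\le e^{1/2}-1<1$ whenever $|\zeta|^{-1}\ge2d\,(re^{g(\lambda)/\nu})^T$. Also $|\chi|\le2^de^{Tg(\lambda)}$ on the circle $|\zeta|=r^{-T}$. The first fact, and Jensen's formula applied to the second, give

$$
|p|^T\le2d\,(re^{g(\lambda)/\nu})^T,\qquad \prod_{p\in\mathcal F(\lambda)}\max\{1,|p|/r\}^T\le2^de^{Tg(\lambda)}.
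$$

If $\eta\ne0$, then $\mathcal T-\eta z^\nu$ has delay $\nu+1$, so $\chi_\infty=\pm\eta^T\zeta^\nu(1+O(\zeta))$. On the same circle, (1) gives $|\chi_\infty|\le2^d\kappa^{-T}$. Jensen's formula now yields

$$
|\eta|^Tr^{-\nu T}\prod_{p\in\mathcal F(\infty)}\max\{1,|p|/r\}^T\le2^d\kappa^{-T}.
$$

Taking $T$th roots and letting $T\to\infty$ proves (a)–(c). ∎

#### 2) Assigning the characteristic polynomial

The key to sufficiency is that a periodic controller, without knowing $\lambda$, can assign $\chi$ almost freely as a polynomial in both variables. Call the roots of $\tau$ in $0<|z|\le1$ *nodes*, and put $q=\deg\tau+1\ge2$. From now on, $T>\nu$ is an odd prime such that distinct roots of $\tau$ have distinct $T$th powers. All large primes qualify.

**Lemma 6.** *Suppose that $\operatorname{ord}t_1=\nu$. Let $\psi(\lambda,\zeta)=1-\sum c_{ij}\zeta^i\lambda^j$ be a real polynomial, summed over $1\le j\le\theta_iT$, and put $\psi^*(s,\zeta)=s^T\psi(1/s,\zeta)$. Assume that*

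$$
\psi\big(1/t_1(z),z^T\big)=O(z^q)\quad\text{as }z\to0,\tag{7}
$$

*and that at every node $z_0$,*

$$
\psi^*\big(t_1(z),z^T\big)=O\big((z-z_0)^q\big),\qquad \partial_s\psi^*\big(t_1(z_0),z_0^T\big)\ne0.\tag{8}
$$

*Then some $Q$ as in Lemma 5(ii) gives $\det(I-\lambda\widehat{\mathcal T})=\psi$.*

*Proof.* Define a $T$-periodic operator $\Gamma$ by

$$
\Gamma z^t=z^{t+\nu}\quad(t\not\equiv0 \bmod T),\qquad \Gamma1=\sum c_{ij}z^{iT-(j-1)\nu}.
$$

It has delay $\nu$. Since $\nu$ and $T$ are coprime, every cycle in the graph of $\widehat\Gamma$ passes through the residue $0$. The cycle of length $j$ has weight $\sum_ic_{ij}\zeta^i$. Hence $\det(I-\lambda\widehat\Gamma)=\psi$. We will conjugate $\Gamma$ into the form $t_1+t_2Qt_3$, first locally and then globally.

*At the origin.* Let $\beta=t_1/z^\nu$. Define $D_0z^t=z^t\beta^{1-j}$ when $t\equiv-(j-1)\nu \bmod T$ and $1\le j\le T$. As $\beta(0)\ne0$, this operator is causal with a causal inverse, and its lift is holomorphic near zero. Direct substitution gives $D_0\Gamma z^t=t_1D_0z^t$ for $t\not\equiv0$, and

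$$
(D_0\Gamma-t_1D_0)1=-t_1\,\psi(1/t_1,z^T).
$$

By (7), $D_0\Gamma D_0^{-1}-t_1$ has delay $q$.

*At a node $z_0$.* Near $\zeta_0=z_0^T$, let $z(\zeta)$ be the eigenvalue of $\widehat z$ close to $z_0$, and let $\Pi(\zeta)$ be its rank-one spectral projection. Since $\psi^*$ is the characteristic polynomial of $\widehat\Gamma$, condition (8) gives $\widehat\Gamma$ a simple eigenvalue

$$
s(\zeta)=t_1(z(\zeta))+O\big((\zeta-\zeta_0)^q\big).
$$

Choose an invertible holomorphic germ $\widehat D_{z_0}$ that conjugates the spectral projection of this eigenvalue to $\Pi$. This is done by matching local bases of the ranges and kernels. Then

$$
X=\widehat D_{z_0}\widehat\Gamma\widehat D_{z_0}^{-1}-\widehat t_1
$$

commutes with $\Pi$ and vanishes to order $q$ on its range. The matrices $\widehat t_2,\widehat t_3$ also commute with $\Pi$. They are invertible on its kernel, by the choice of $T$, and act as $t_2(z),t_3(z)$ on its range. Hence $\widehat t_2^{\,-1}X\widehat t_3^{\,-1}$ is holomorphic at $\zeta_0$. This remains true if $X$ is changed by $O((\zeta-\zeta_0)^q)$.

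*Patching.* Take the germs real at real points and conjugate at conjugate points. Multiplying each by a scalar germ does not alter the conjugation, so we may give each determinant one. Reality is preserved because $T$ is odd.

An invertible matrix of germs has an invertible entry in each column. Gaussian elimination therefore writes each of our germs as a product of elementary matrices $I+f(\zeta)e_ae_b^\intercal$ with $a\ne b$. Treat each real point or conjugate pair in turn. Replace every $f$ by a real polynomial that agrees with it to order $q$ there and vanishes to order $q$ at the other points. The product of all these matrices is a real polynomial matrix $\widehat D$ of determinant one that agrees with every germ to order $q$.

Set $\mathcal T=D\Gamma D^{-1}$ and $Q=t_2^{-1}(\mathcal T-t_1)t_3^{-1}$. The lift of $\mathcal T$ is polynomial, and $\mathcal T-t_1$ has delay $q>k$. Thus $Q$ is causal. Its lift is rational, with possible poles only at $T$th powers of roots of $\tau$, and we have removed all those in the closed unit disc. ∎

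#### 3) Sufficiency in Theorem 4

Suppose that (a)–(c) hold at $r_0$, and let $r>r_0$. Dividing $F,G,h$ by $r$ divides $\varrho$ and the fixed modes by $r$, and divides $\eta$ by $r^\nu$. So we may assume $r_0<r=1$, and must show that $\varrho\le1$.

We may replace $t_1$ by $t_1+\alpha\tau$ for real $\alpha$, since this only shifts $Q$ by a constant. For all but finitely many $\alpha$, we get $\operatorname{ord}t_1=\nu$, and at each node $z_0$ the order of $t_1-t_1(z_0)$ is at most that of $\tau$. By Lemma 5(iii), this order is then the multiplicity of $1/z_0$ in $\mathcal F(\mu)$, where $\mu=1/t_1(z_0)\in\mathbb C\cup\{\infty\}$.

Let $\eta'$ be the coefficient of $z^\nu$ in $t_1$. It equals $\eta$ if $\nu<k$, and it can be made arbitrarily small if $\nu=k$. In either case (c) holds with $\eta'$ in place of $\eta$.

Let $\mu$ be infinity or one of the values $1/t_1(z_0)$. None of these is zero. For $\lambda$ near $\mu$, let $\mathcal Z_\mu(\lambda)$ be the multiset of solutions of $t_1(z)=1/\lambda$ that tend to a node or to $0$ as $\lambda\to\mu$. Solutions tending to $0$ occur only for $\mu=\infty$. There are then $\nu$ of them, with $|z|^{-1}\sim|\eta'\lambda|^{1/\nu}$. Define

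$$
\psi^\mu(\lambda,\zeta)=\prod_{z\in\mathcal Z_\mu(\lambda)}(1-\zeta z^{-T})=1+\sum_{i=1}^{\deg t_1}\psi_i^\mu(\lambda)\zeta^i.\tag{9}
$$

The coefficients are symmetric in the solutions. They are therefore holomorphic near finite $\mu$, and in a punctured neighborhood of infinity.

Fix $r_1\in(r_0,1)$. By (a) and (b), the product of any $i\ge1$ of the numbers $|z|^{-1}$ is at most $r_1e^{\theta_ig(\mu)}$ near a finite $\mu$. By (c), it is at most $r_1(|\lambda|/\kappa)^{\theta_i}$ near infinity. These neighborhoods do not depend on $T$.

Put $n_i=\lfloor\theta_iT\rfloor$. By Cauchy's estimates, the first $q$ Taylor coefficients of $\psi_i^\mu$ at finite $\mu$ are $O(r_1^Te^{n_ig(\mu)})$. The Laurent series of $\psi_i^\infty$ has no power above $\lambda^{n_i}$, and its coefficients of $\lambda^{n_i},\dots,\lambda^{n_i-q+1}$ are $O(r_1^T\kappa^{-n_i})$.

Lemma 1, with zero data at the origin, gives real polynomials $\psi_i$ of degree at most $n_i$ that match all these coefficients and vanish at $0$. They satisfy $\|\psi_i\|_\Lambda=O(r_1^Te^{\epsilon T})$. Choose $\epsilon$ with $r_1e^\epsilon<1$. For large $T$,

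$$
\psi=1+\sum_i\psi_i(\lambda)\zeta^i\quad\text{has no zero with }\lambda\in\Lambda,\ |\zeta|\le1.\tag{10}
$$

It remains to check the hypotheses of Lemma 6. By construction, $\psi^\mu(1/t_1(z),z^T)$ vanishes identically near the relevant node or near the origin. At the origin, $\psi_i-\psi_i^\infty=O(\lambda^{n_i-q})$ contributes $O(z^{iT-\nu n_i+\nu q})=O(z^q)$. This proves (7).

At a node $z_0$, with $s_0=t_1(z_0)$, we have

$$
\psi^*(s,\zeta)=s^T\psi^\mu(1/s,\zeta)+O\big((s-s_0)^q\big),
$$

which gives the first part of (8). For the second, set $\zeta=z_0^T$ in (9). If $t_1-s_0$ has order $l$ at $z_0$, the $l$ factors belonging to $z_0$ each have modulus comparable to $|s-s_0|^{1/l}$. The factors of other nodes have nonzero limits. When $s_0=0$, the $\nu$ factors belonging to the origin together have modulus comparable to $|s|^{-T}$, which cancels $s^T$. Hence the zero at $s_0$ is simple.

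By Lemmas 5 and 6, together with (10), there is a periodic controller whose one-period transition matrix is Schur stable for every $\lambda\in\Lambda$. Since $\Lambda$ is compact, the decay is uniform, and $\varrho<1$. This completes the proof of Theorem 4. ∎

The synthesis is summarized below, in the normalization of the proof.

> **Algorithm 1: Periodic Regulation**
> 1. Compute $t_1,t_2,t_3$ from Lemma 5 and choose a large prime $T$.
> 2. Interpolate the polynomials (9) by Lemma 1 to obtain $\psi$ as in (10).
> 3. Form $\Gamma$, $D$, and $Q$ as in Lemma 6.
> 4. At each agent, run the local observer and apply $u=K_0\bar x+\alpha_2(Q+\alpha)\alpha_3\tilde y$, where $\alpha$ is the shift applied to $t_1$.

### B. Special Case of Invertible $H$

At the opposite extreme, every state of an agent is coupled to the network. The product condition then disappears.

**Theorem 7.** *Let $C=I$ and $J=0$. Let $H$ be invertible and $(F_\lambda,G)$ be controllable for some $\lambda$. Then $\varrho$ is the largest of $\kappa\rho(H)$ and the numbers $|p|e^{-g(\lambda)}$, where $\lambda\in\mathbb C$ and $p$ is an uncontrollable eigenvalue of $(F_\lambda,G)$.*

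*Proof.* The leading coefficient of $\Phi_n$ is $H^n$, and $p^n$ is an eigenvalue of $\Phi_n(\lambda)$. The lower bound follows from (1).

Let $r$ exceed the claimed value, and put $R=[G,\;F_\lambda G,\dots,F_\lambda^{d-1}G]$. Let $\delta(\lambda)$ be a nonzero maximal minor of $R$, so that $R\Sigma=\delta I$ for a polynomial matrix $\Sigma$. Fix $q\ge d+\deg\delta+\deg\Sigma$. At each root $\mu$ of $\delta$, choose $K_\mu$, symmetrically under conjugation, with $\rho(F_\mu+GK_\mu)<re^{g(\mu)}$.

For large $n$, Cauchy's estimates and Lemma 1 give a real matrix polynomial $\Psi$ of degree at most $n$, with $\|\Psi\|_\Lambda\le r^n$, such that:

- it agrees with $(F_\lambda+GK_\mu)^n$ to order $q$ at each $\mu$;
- it has the same top $q$ coefficients as $F_\lambda^n$.

By the Cayley–Hamilton theorem, $(F_\lambda+GK_\mu)^n-F_\lambda^n=RU_\mu$ for a polynomial matrix $U_\mu$. Let $U'$, of degree bounded independently of $n$, agree with $U_\mu$ to order $q$ at each $\mu$. Then $\Psi-F_\lambda^n-RU'$ is divisible by $\delta$ and has degree at most $n-q$. Using $R\Sigma=\delta I$, we obtain

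$$
\Psi=F_\lambda^n+RU,\qquad \deg U\le n-d,
$$

and $U$ may be taken real.

Apply zero input before time $n-d$. Since $H$ is invertible, the rows of $F_\lambda^t$ for $t\le n-d$ span all polynomial rows of degree at most $n-d$. So the blocks of $U(\lambda)x_0$ are fixed linear combinations of measured states. Using them as the last $d$ inputs gives $\Phi_n=\Psi$, and hence $\varrho\le r$. ∎

### C. The Role of Regularizability

In the two cases below, regularizability removes every obstruction at finite $\lambda$ and leaves only the one at infinity.

**Corollary 8.** *Let $J=0$, and let $(F_\lambda,G)$ be regularizable for every $\lambda\in\Lambda$.*

*(i) Under the hypotheses of Theorem 4, with $c^\intercal h\ne0$ and $C=I$ or $C=G^\intercal$, the family is regulable from the onset if and only if*

$$
\kappa\,|c^\intercal h|\prod_{p\in\mathcal F(\infty)}\max\{1,|p|\}<1.
$$

*(ii) Under the hypotheses of Theorem 7, it is regulable from the onset if and only if $\kappa\rho(H)<1$.*

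*Proof.* Put $\widetilde F_\lambda=\Pi_{\mathcal R(G)^\perp}F_\lambda$. By compactness, there is $r<1$ with $\|\widetilde F_\lambda^{\,n}\|\le r^n$ on $\Lambda$ for large $n$. The matrices $F_\lambda$ and $\widetilde F_\lambda$ agree on the unobservable subspace. They also induce the same map modulo its sum with the reachable subspace. So at every finite $\lambda$, the fixed modes are eigenvalues of $\widetilde F_\lambda$, with multiplicity.

By (1), $\rho(\widetilde F_\lambda)\le re^{g(\lambda)}$, which proves (ii).

In case (i), $\nu=1$ and $\eta=c^\intercal h$, so the same bound gives (a). The polynomial

$$
\det(I-\zeta\widetilde F_\lambda^{\,n})=\prod_{z^n=\zeta}\det(I-z\widetilde F_\lambda)
$$

has degree at most $n$ in $\lambda$. The Jensen argument of §V-A therefore gives (b). Only (c) remains, and it holds for some rate below one exactly when the stated inequality holds. ∎

## VI. Examples

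In Example 1 we have $\nu=2$ and $\eta=0$, and the only fixed mode at a finite point is $a$, at $\lambda=0$. Thus $\varrho=|a|e^{-g(0)/2}$, which gives the threshold announced there. Regularizability is not necessary in this example. It becomes necessary if the unactuated coordinates are unknown, by Corollary 3, because the mode $a$ is unobservable through $G^\intercal$.

**Example 2.** Let $\Lambda=[-1,1]$, and consider the delayed coupling

$$
\xi_{t+1}=\Delta(\xi_t+b\,\xi_{t-1})+u_t,
$$

with measured state $(\xi_t,\xi_{t-1})$. Every such network is regularizable, with $\widetilde A^2=0$. Here $t_1=t_2=z(1+bz)$ and $t_3=z$, so Theorem 4 gives

$$
\varrho=\max\big\{1/2,\ \sqrt{|b|/2}\big\}.
$$

For $|b|<2$, no learning is needed. For $|b|>2$, DGR and every other deterministic controller have worst-case overshoot exponential in $N$.

**Example 3.** Let $(F,h,C)$ be a minimal single-input, single-output agent of relative degree $\nu\ge1$, with $\rho(F)>1$. Let the input matrix be unknown: $A=I\otimes F$ and $B=\Delta\otimes h$. Then $\eta=0$, and all nonzero poles are fixed modes at $\lambda=0$. With $p$ ranging over the poles, put

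$$
\Theta=\max\Big\{\rho(F)^\nu,\ \prod_p\max\{1,|p|\}\Big\}.
$$

The family is regulable from the onset if and only if $\Theta<e^{g(0)}$. For $\Lambda=[\alpha,\beta]$ with $\alpha>0$, this reads

$$
\frac\beta\alpha<\Big(\frac{\Theta+1}{\Theta-1}\Big)^2.
$$

By Definition 2, the right side is also the optimal gain margin of the agent over all linear time-varying controllers. It does not depend on the location of the zeros. If instead $\Lambda$ is a circle around the origin, then $g(0)=0$ and $\varrho=\rho(F)$, the open-loop rate. The difficulty that [1] anticipates for unknown input matrices is thus confirmed in this case, and absent for short enough intervals.

## VII. Conclusion

For networks of identical agents with unknown normal coupling, regulation with size-independent constants is possible exactly when a local linear periodic controller achieves it. Strictly beyond that threshold, centralized learning cannot prevent a transient that is exponential in $N$, or at least in $\sqrt N$ if randomization is allowed. Under the hypotheses of Theorems 4 and 7, the threshold is explicit in terms of fixed modes and the Green's function of the spectral set.

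A closed form for other couplings remains open, as does the question of whether $\sqrt N$ can be replaced by $N$ for randomized controllers. We have not bounded the period or the constant $M$, which may be large near the threshold.

## Appendix

*Proof of Lemma 1.* By linearity, it suffices to treat one point $\mu\in Z\cup\{\infty\}$, with zero data at the others, and to obtain the bound $n^{O(1)}e^{\epsilon n/2}$.

Choose a polynomial $E_\mu$ of degree $n_\mu\ge1$ with $\|E_\mu\|_\Lambda\le1$. For finite $\mu$, require $|E_\mu(\mu)|\ge e^{n_\mu(g(\mu)-\epsilon/2)}$. For $\mu=\infty$, require its leading coefficient to have modulus at least $(\kappa e^{\epsilon/2})^{-n_\mu}$. Put

$$
W=E_\mu^{\,l}\prod_{\mu'\in Z\setminus\{\mu\}}(\lambda-\mu')^q,
$$

with $l$ maximal subject to $\deg W\le n-2q$. Then $\|W\|_\Lambda=O(1)$ and $ln_\mu=n-O(1)$.

For finite $\mu$, divide the prescribed Taylor polynomial by $W$, and let $R$ be the Taylor polynomial of the quotient of degree less than $q$. For $\mu=\infty$, divide the sum of the prescribed top terms by $W$, and let $R$ be the polynomial part.

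In both cases $R$ has bounded degree. Each of the boundedly many relevant expansion coefficients of $E_\mu^{-l}$, divided by the first one, is polynomial in $l$. Hence the coefficients of $R$ are at most $n^{O(1)}e^{\epsilon n/2}$.

The product $WR$ has degree at most $n$ and matches the data at $\mu$. It vanishes to order $q$ at the other finite points, and its degree is less than $n-q$ when $\mu$ is finite. Summing over $\mu$ proves the claim. For symmetric data, replace the coefficients by their real parts. This preserves the data and does not increase the norm on $\Lambda$. ∎
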